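# Preferred and Complete Extensions as the Attractors of Convergent Iteration Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a numerical iteration on an argumentation network can converge from every initial assignment and also return to an extension when started near it. The Gabbay–Rodrigues schema does the first but not the second. We give two continuous, piecewise linear schemas in which an argument reads only its own value and that of its strongest attacker. On every finite network, and from every initial assignment, both converge to values that define a complete extension. The asymptotically stable equilibria of the first schema are exactly the preferred labellings. Those of the second are exactly the complete labellings, and each is recovered from all errors smaller than 1/4, which is optimal. The first schema may stop at a labelling that is not preferred, but with logarithmically decaying uniform noise it converges almost surely to a preferred one. The results extend to finite abstract dialectical frameworks, and hence to the minimal trap spaces of Boolean networks.

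## 1 Orientation and Background

### 1.1 Orientation

When numerical values are iterated over an argumentation network, two things can be asked of the iteration.

1. It should *settle*. On every network and from every initial assignment, the values should converge, and the limit should define an extension.
2. It should *correct errors*. If the initial values are close to those of an extension, the limit should be that extension.

Gabbay and Rodrigues [11] put forward both requirements, the second in their Appendix A. Their schema meets the first. Its limit, however, depends only on which initial values are exactly 0 or 1. If two arguments attack each other and a poll gives them 0.99 and 0.01, both converge to 1/2. Indeed, every assignment with all values strictly between 0 and 1 leads to the grounded extension.

The two requirements pull against each other. To restore 0.99 to 1 on a mutual attack, attacks must amplify. But an argument cannot tell whether it lies on an even or an odd cycle, and a long odd cycle of amplifying inverters is the usual way to build an oscillator.

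We show that the requirements are compatible. Here is the simpler of our two schemas, with med denoting the median:

$$
\begin{aligned}
Z_t(X)&=\operatorname{med}\Big\{0,\ \tfrac32-2\max_{Y\in Att(X)}V_t(Y),\ 1\Big\},\\
V_{t+1}(X)&=\operatorname{med}\Big\{\tfrac12,\ \ 0.1\,V_t(X)+0.9\,Z_t(X),\ \ 0.9\,V_t(X)+0.1\,Z_t(X)\Big\}.
\end{aligned}\tag{1}
$$

The maximum is 0 if $X$ has no attackers. Each value moves towards an amplified target $Z_t(X)$. It moves quickly while approaching 1/2 and slowly while leaving it. A passage across 1/2 is therefore drawn out whenever it is handed to the next argument, and the heart of our proof is that no arrangement of attacks can sharpen it again.

For every finite network with $n$ arguments, under simultaneous updates, we prove the following.

- Schema (1) always converges to a complete labelling. Its attractors, meaning its asymptotically stable equilibria, are exactly the preferred labellings. A preferred labelling is reached whenever its accepted arguments start above 1/2 and its rejected arguments below 1/2 (Theorem 2.4).
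- A variant with two thresholds also always converges, and its attractors are exactly the complete labellings. It meets both requirements in full (Theorem 2.4).
- Under either schema, all but $O(n(n+\log(1/\varepsilon)))$ iterates lie within $\varepsilon$ of an equilibrium (Theorem 2.5).
- With logarithmically decaying uniform noise, (1) converges almost surely to a preferred labelling (Theorem 2.6).

Section 2 contains the proofs, Section 3 gives examples and Section 4 discusses earlier work. Appendix A treats abstract dialectical frameworks.

### 1.2 Background

An *argumentation network* [7] is a pair $\langle S,R\rangle$, where $S$ is finite and non-empty and $R\subseteq S\times S$. We write $n=|S|$ and $Att(X)=\{Y\mid (Y,X)\in R\}$.

*The equational approach.* We centre an assignment $V:S\to[0,1]$ by putting $u=2V-1$. From now on $u$ ranges over the cube $[-1,1]^S$, with the maximum norm. Define

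$$\gamma_X(u)=-\max_{Y\in Att(X)}u_Y .$$

In centred values we take $\max\varnothing=-1$ and $\min\varnothing=1$. Gabbay's equations $Eq_{\max}$ [10] then read $u=\gamma(u)$.

*The labelling semantics.* We identify the labels **in**, **out**, **und** with $1,-1,0$, so that a labelling is a point $L\in\{1,-1,0\}^S$ of the cube. The usual definitions [4, 5] take the following form.

- $L$ is *admissible* if $\gamma_X(L)=L_X$ whenever $L_X\ne0$.
- $L$ is *complete* if $\gamma(L)=L$.
- $L'$ *extends* $L$ if $L'_X=L_X$ whenever $L_X\neq0$.
- The maximal complete labellings are *preferred*, and the least one is *grounded*.

The arguments labelled **in** form the extension of the same name.

Let $\operatorname{lab}(u)$ keep the coordinates $\pm1$ of $u$ and replace the others by 0. If $u=\gamma(u)$, then $\operatorname{lab}(u)$ is complete, because $u_X=1$ exactly when all attackers of $X$ have value $-1$, and $u_X=-1$ exactly when some attacker has value 1.

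*Iterations.* An *orbit* of a self-map $\Phi$ of the cube is a sequence with $u(t+1)=\Phi(u(t))$ for $t\ge0$. An *equilibrium* is a fixed point of $\Phi$. An equilibrium $w$ is an *attractor* if, for every $\varepsilon>0$, all orbits starting close enough to $w$ stay within $\varepsilon$ of $w$ and converge to $w$.

We write $[x]_+=\max\{x,0\}$.

## 2 The Median Iteration Schemas

The number $\gamma_X(u)$ is the value that $Eq_{\max}$ demands of $X$. We first amplify this demand, pushing it away from certain thresholds. We then propose several steps towards it, of different lengths, and let a median choose among them.

**Definition 2.1.** Fix a *gain* $\lambda>1$.

- The schema $\mathsf M_{pr}$ has the single *threshold* $0$, two *rates* $1>h_1>h_2>0$, and the *response* $\sigma(x)=\operatorname{med}\{-1,\lambda x,1\}$.
- The schema $\mathsf M_{co}$ has the thresholds $\pm\frac12$ and three rates $1>h_1>h_2>h_3>0$. Its response is the odd function with $\sigma(x)=\operatorname{med}\{0,\frac12+\lambda(x-\frac12),1\}$ for $x\geq0$.

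With $x_i=(1-h_i)u_X+h_i\,\sigma(\gamma_X(u))$, the respective updates are

$$\Phi_X(u)=\operatorname{med}\{x_1,x_2,0\}\qquad\text{and}\qquad \Phi_X(u)=\operatorname{med}\{x_1,x_2,x_3,-\tfrac12,\tfrac12\}.$$

Every two consecutive rates $a>b$ are required to satisfy

$$\lambda\sqrt{ab}+\sqrt{(1-a)(1-b)}<1. \tag{Sep}$$

For example, (Sep) holds for $\lambda=2$, $h_1=9/10$, $h_2=1/10$ and $h_3=1/200$. With these values $\mathsf M_{pr}$ is (1). By the Cauchy–Schwarz inequality, any strictly decreasing rates satisfy (Sep) for some $\lambda>1$.

Unless one schema is named, each result below holds for both and for every network. Constants, including those in $O(\cdot)$, depend only on the gain and the rates. We write $h_{\min}$ for the smallest rate.

The response is odd, non-decreasing and $\lambda$-Lipschitz. Its set $F$ of fixed points is $\{0,\pm1\}$ for $\mathsf M_{pr}$ and $\{0,\pm\frac12,\pm1\}$ for $\mathsf M_{co}$. With each threshold $\theta$ we associate its neighbours $\theta^\downarrow,\theta^\uparrow$ in $F$ and a pair of rates:

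| schema | $\theta$ | $\theta^\downarrow$ | $\theta^\uparrow$ | $(a,b)$ |
|---|---|---|---|---|
| $\mathsf M_{pr}$ | $0$ | $-1$ | $1$ | $(h_1,h_2)$ |
| $\mathsf M_{co}$ | $-1/2$ | $-1$ | $0$ | $(h_1,h_2)$ |
| $\mathsf M_{co}$ | $1/2$ | $0$ | $1$ | $(h_2,h_3)$ |

The next definition lets us treat acceptance and rejection together.

**Definition 2.2.** The *literals* are the $2n$ symbols $X$ and $\bar X$, for $X\in S$. We put $u_{\bar X}=-u_X$ and $\bar{\bar X}=X$. The literal $X$ has one *reason*, the set $\{\bar Y\mid Y\in Att(X)\}$. The reasons of $\bar X$ are the sets $\{Y\}$ with $Y\in Att(X)$. A set $A$ of literals is *self-supporting* if each of its members has a reason contained in $A$. It may contain both $X$ and $\bar X$.

Setting $\gamma_{\bar X}=-\gamma_X$, we have for every literal $\ell$

$$\gamma_\ell(u)=\max_{B\text{ a reason of }\ell}\ \min_{k\in B}u_k,\qquad \gamma_{\bar\ell}=-\gamma_\ell. \tag{2}$$

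Since $\sigma$ is odd and the thresholds are symmetric about 0, the update formula holds with any literal in place of $X$.

Two kinds of self-supporting set come directly from (2). One is $A_L=\{\ell\mid L_\ell=1\}$, for $L$ admissible. The other is $\{\ell\mid w_\ell\ge c\}$, for $w=\gamma(w)$ and $c>-1$.

Given an orbit and a threshold $\theta$, we measure the excess and the deficit of each value and each demand:

$$
\begin{aligned}
p_\ell(t)&=[u_\ell(t)-\theta]_+, & \hat p_\ell(t)&=[\gamma_\ell(u(t))-\theta]_+,\\
d_\ell(t)&=[\theta-u_\ell(t)]_+, & \hat d_\ell(t)&=[\theta-\gamma_\ell(u(t))]_+ .
\end{aligned}
$$

All four are at most 2. Our first result says that deficits are forgotten at the fast rate, whereas excesses build up only at the slow one.

**Proposition 2.1.** *The map $\Phi$ is a $\lambda$-Lipschitz self-map of the cube. Along every orbit, for every literal $\ell$ and threshold $\theta$,*

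$$u_\ell(t+1)=(1-h)\,u_\ell(t)+h\,\sigma(\gamma_\ell(u(t)))\quad\text{for some }h\in[h_{\min},h_1], \tag{3}$$

$$d_\ell(t+1)\le(1-a)\,d_\ell(t)+\lambda a\,\hat d_\ell(t), \tag{4}$$

$$p_\ell(t+1)\le(1-b)\,p_\ell(t)+\lambda b\,\hat p_\ell(t). \tag{5}$$

**Proof.** The $x_i$ are a majority of the numbers whose median is taken, so the median lies between the least and the greatest of them. This gives (3) and keeps the values in the cube. Maxima and medians are 1-Lipschitz, so $\Phi$ is $\lambda$-Lipschitz.

Write $y=u_\ell(t)$, $y'=u_\ell(t+1)$ and $z=\sigma(\gamma_\ell(u(t)))$. We claim that

$$y'<\theta\ \Rightarrow\ y'\ge(1-a)y+az,\qquad\quad y'>\theta\ \Rightarrow\ y'\le(1-b)y+bz .$$

If $y'$ is below every threshold, then all $x_i\le y'$. If it is above every threshold, then all $x_i\ge y'$. This leaves two cases, both for $\mathsf M_{co}$.

Suppose $y'<\theta=\frac12$. At least three of the five numbers are at most $y'$, and so at least two of the $x_i$ are. Since $x_2$ lies between $x_1$ and $x_3$, we get $x_2\le y'$, as claimed. The case $y'>\theta=-\frac12$ is symmetric.

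As $\sigma$ is non-decreasing, is $\lambda$-Lipschitz and fixes $\theta$, we have $[\theta-z]_+\le\lambda\hat d_\ell(t)$ and $[z-\theta]_+\le\lambda\hat p_\ell(t)$. The claim now gives (4) and (5). ∎

A self-supporting set that is above a threshold is carried to the next level. Put $f(c)=c+h_{\min}(\sigma(c)-c)$.

**Proposition 2.2.** *Let $A$ be self-supporting and let $c\in[\theta,\theta^\uparrow]$. If $u\ge c$ on $A$, then $\Phi(u)\ge f(c)\geq c$ on $A$.*

*If $c=\theta+\delta$ with $\delta>0$, the iterates $f^j(c)$ increase to $\theta^\uparrow$. For $0<\varepsilon\le\frac12$, they reach $\theta^\uparrow-\varepsilon$ within $O(\log(1/\delta)+\log(1/\varepsilon))$ steps.*

**Proof.** On $[\theta,\theta^\uparrow]$ we have

$$\sigma(c)-c=\min\{(\lambda-1)(c-\theta),\ \theta^\uparrow-c\}\ge0 .$$

For $\ell\in A$, (2) gives $\gamma_\ell(u)\ge c$. By (3), the new value of $\ell$ is at least $(1-h)c+h\sigma(c)\ge f(c)$.

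The map $f$ preserves the interval. Each application either multiplies $c-\theta$ by $1+h_{\min}(\lambda-1)$ or multiplies $\theta^\uparrow-c$ by $1-h_{\min}$. The second assertion follows. ∎

We now have to exclude oscillation. A demand can cross a threshold only if a single literal crosses it by at least the same margins.

**Lemma 2.1.** *For every literal $\ell$ and all times $s,t$, there is a literal $k$ with $\hat d_\ell(s)\,\hat p_\ell(t)\le d_k(s)\,p_k(t)$.*

**Proof.** We may assume that $\gamma_\ell(u(s))<\theta<\gamma_\ell(u(t))$. By (2), some reason $B$ of $\ell$ has $u_k(t)\ge\gamma_\ell(u(t))$ for all $k\in B$. Also $\min_{k\in B}u_k(s)\le\gamma_\ell(u(s))<1$, so $B$ is non-empty. Take a $k\in B$ that attains this minimum. ∎

The following estimate is the key step. Although the schema amplifies values, it contracts the *product* of the margins on the two sides of a crossing.

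**Theorem 2.1.** *There are constants $\rho,q\in(0,1)$ such that, for every orbit, threshold and literal $\ell$, and all times $s,t$,*

$$d_\ell(s)\,p_\ell(t)\le 4\,\rho^{\min\{s,t\}}\,q^{-|t-s|}.$$

**Proof.** Fix a threshold, with rates $a>b$, and put

$$r=\sqrt{(1-a)(1-b)},\qquad q=\sqrt{\frac{1-a}{1-b}},\qquad \rho=r+\frac{\lambda^2ab}{1-r}.$$

Condition (Sep) says precisely that $\rho<1$. Note that $(1-a)/q=(1-b)q=r$ and $1-a\le r$. Define

$$D(s)=\sup\{q^{t-s}d_\ell(s)\,p_\ell(t)\mid \ell\text{ a literal},\ t>s\}\le 4 .$$

Take $s<t$ and a literal $\ell$ with $d_\ell(s)>0$, so that $p_\ell(s)=0$. Iterating (4) from time 0, and (5) from time $s$, gives

$$d_\ell(s)\le2(1-a)^s+\lambda a\sum_{i=1}^{s}(1-a)^{i-1}\hat d_\ell(s-i),$$

$$p_\ell(t)\le\lambda b\sum_{j=1}^{t-s}(1-b)^{j-1}\hat p_\ell(t-j).$$

Every time in the first sum precedes every time in the second. Lemma 2.1 therefore gives

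$$q^{t-s}\,\hat d_\ell(s-i)\,\hat p_\ell(t-j)\le q^{\,j-i}D(s-i).$$

Multiply the two bounds, using $q^{t-s}p_\ell(t)\le2$ against the term $2(1-a)^s$. Since $(1-a)^{i-1}(1-b)^{j-1}q^{j-i}=r^{i-1}r^{j-1}$, summing over $j$ and taking the supremum yields

$$D(s)\le4r^s+(\rho-r)\sum_{i=1}^s r^{i-1}D(s-i).$$

Now $(\rho-r)\sum_{i=1}^sr^{i-1}\rho^{s-i}=\rho^s-r^s$, so induction on $s$ gives $D(s)\le4\rho^s$.

This proves the case $s<t$. For $s=t$ the product is zero. For $s>t$, apply the first case to $\bar\ell$ and the threshold $-\theta$, which exchanges deficit and excess. Finally, take the largest $\rho$ and the smallest $q$ over the thresholds. ∎

Theorem 2.1 alone would allow oscillations that become slower and slower. The next theorem excludes these too. After a time linear in $n$, any appreciable excess over a threshold is permanent.

**Theorem 2.2.** *There is a constant $K\geq1$ with the following property. For $0<\varepsilon\le\frac12$ put*

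$$T(\varepsilon)=\lceil K(n+\log(1/\varepsilon))\rceil .$$

*If an orbit satisfies $u_\ell(t)\ge\theta+\varepsilon$ at some time $t\ge T(\varepsilon)$, then*

1. *$\ell$ belongs to a self-supporting set on which $u(t)\ge\theta+e^{-T(\varepsilon)}$; and*
2. *$u_\ell(t')\ge\theta^\uparrow-\varepsilon$ for all $t'\ge t+T(\varepsilon)$.*

**Proof.** Put

$$\mu=1-\frac b2,\qquad \delta=\varepsilon(4\lambda)^{-2n},\qquad W=\left\lceil\frac{\log(2/\delta)}{\log(1/\mu)}\right\rceil,\qquad \eta=\frac{4\rho^{t-W}q^{-W}}{\delta}.$$

Both $W$ and $\log(1/\delta)$ are $O(n+\log(1/\varepsilon))$. For $K$ large enough, $t\ge T(\varepsilon)$ therefore implies

$$t\ge W,\qquad 4\mu^t\le\delta,\qquad \lambda\eta\le\tfrac12(1-h_1)^W\delta. \tag{6}$$

*Stage one: finding the set.* For each literal $k$ let

$$M_k=\max_{0\le s\le t}\mu^{t-s}p_k(s),\qquad \hat M_k=\max_{0\le s\le t}\mu^{t-s}\hat p_k(s).$$

Iterating (5) from time 0 gives

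$$M_k\le2\mu^t+\lambda b\,\hat M_k\sum_{j\ge1}(1-b)^{j-1}\mu^{-j}=2\mu^t+2\lambda\hat M_k .$$

If $M_k\ge\delta$, then (6) gives $\hat M_k\ge M_k/(4\lambda)>0$. Applying (2) at a time that attains $\hat M_k$, we find a reason of $k$ whose members $k'$ all satisfy $M_{k'}\ge M_k/(4\lambda)$.

Consider the increasing sets

$$A_i=\{k\mid M_k\ge\varepsilon(4\lambda)^{-i}\},\qquad 0\le i\le2n .$$

They all contain $\ell$. For $i<2n$, each member of $A_i$ has a reason inside $A_{i+1}$. There are only $2n$ literals, so $A_i=A_{i+1}$ for some $i<2n$. This set, which we call $A$, is self-supporting.

*Stage two: all of $A$ is above the threshold at time $t$.* For $k\in A$, let $s_k$ attain $M_k$. Since $M_k\ge\delta$ and $p_k\le2$, we have $p_k(s_k)\ge\delta$ and $t-W\le s_k\le t$. Theorem 2.1 then gives

$$u_k(s)\ge\theta-\eta\qquad\text{for all }k\in A\text{ and }t-W\le s\le t .$$

Because $A$ is self-supporting, it follows that $\gamma_k(u(s))\ge\theta-\eta$ for the same $k$ and $s$. Hence $\sigma(\gamma_k(u(s)))\ge\theta-\lambda\eta$. By (3), the non-negative number $u_k(s)-\theta+\lambda\eta$ retains at least the fraction $1-h_1$ of its size at each step of this window. Starting from $s_k$ and using (6), we obtain

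$$u_k(t)-\theta\ \ge\ (1-h_1)^W\delta-\lambda\eta\ \ge\ \tfrac12(1-h_1)^W\delta .$$

This margin is $e^{-O(n+\log(1/\varepsilon))}$, which proves part 1 for large $K$. Applying Proposition 2.2 to the same margin, and enlarging $K$ once more, proves part 2. ∎

We can now prove convergence. We allow vanishing errors in the updates, since these will be needed for Theorem 2.6.

**Theorem 2.3.** *Let $u(t)$ be a sequence in the cube with $\|u(t+1)-\Phi(u(t))\|\to0$. Then $u(t)$ converges to an equilibrium. The equilibria are exactly the points $w\in F^S$ with $w=\gamma(w)$.*

**Proof.** We first show that, for every literal and threshold,

$$\limsup_t u_\ell(t)>\theta\quad\Longrightarrow\quad\liminf_t u_\ell(t)\ge\theta^\uparrow. \tag{7}$$

Choose $\varepsilon\le\frac12$ such that $u_\ell(t)\ge\theta+2\varepsilon$ infinitely often. Put $T=T(\varepsilon)$ and $\delta=\frac12e^{-T}$. Since $\Phi$ is Lipschitz, $\|u(t)-\Phi^T(u(t-T))\|\to0$. Apply Theorem 2.2 to the exact orbit starting at $u(t-T)$. It follows that, at arbitrarily late times $t$, some self-supporting set $A\ni\ell$ has $u(t)\ge\theta+\delta$ on $A$.

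Fix a small $\varepsilon'>0$. On the interval $I=[\theta+\delta,\theta^\uparrow-\varepsilon']$ we have $f(c)-c\ge2\kappa$ for some $\kappa>0$. Take one of the times just found, so late that all subsequent errors are below $\kappa$. By Proposition 2.2, a lower bound $c\in I$ on $A$ then becomes a lower bound $c+\kappa$ one step later. So $u_\ell\ge\theta^\uparrow-\varepsilon'$ from some time on. This proves (7).

Apply (7) to both $(X,\theta)$ and $(\bar X,-\theta)$. For each threshold, one of the following holds:

$$\liminf u_X\ge\theta^\uparrow,\qquad \limsup u_X\le\theta^\downarrow,\qquad \lim u_X=\theta .$$

For $\mathsf M_{pr}$ this says that $u_X$ converges to $1$, $-1$ or $0$. For $\mathsf M_{co}$, either $u_X$ converges to one of $\pm1,\pm\frac12$, or else $\limsup u_X\le0\le\liminf u_X$. In both cases $u(t)$ converges to some $w\in F^S$, which is an equilibrium by continuity.

Applied to constant sequences, this shows that all equilibria lie in $F^S$. For $w\in F^S$ we have $\sigma(\gamma_X(w))=\gamma_X(w)$. By (3), such a $w$ is an equilibrium exactly when $w=\gamma(w)$. ∎

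We come to the main theorem.

**Theorem 2.4.** *Let $\langle S,R\rangle$ be a finite argumentation network. Under $\mathsf M_{pr}$:*

1. *Every orbit converges to a complete labelling.*
2. *If $L$ is admissible and $L_X\,u_X(0)>0$ whenever $L_X\ne0$, then the limit extends $L$. If $L$ is also preferred, the limit is $L$.*
3. *The attractors are exactly the preferred labellings.*

*Under $\mathsf M_{co}$:*

4. *Every orbit converges to a solution $w$ of $Eq_{\max}$, so $\operatorname{lab}(w)$ is complete.*
5. *If $L$ is complete and $\|u(0)-L\|<\frac12$, then $\|u(t)-L\|$ is non-increasing and tends to 0.*
6. *The attractors are exactly the complete labellings.*

**Proof.** Parts 1 and 4 follow from Theorem 2.3. Part 2 follows from Proposition 2.2, applied to $A_L$ with $\theta=0$.

*Part 3.* Let $L$ be preferred and let $0<\varepsilon\le\frac12$. By continuity, there is a positive $\delta<\varepsilon$ such that $\|u(0)-L\|<\delta$ implies $\|u(t)-L\|<\varepsilon$ for all $t\le T(\varepsilon)$. Such an orbit converges to $L$, by part 2.

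The coordinates with $L_X\ne0$ stay within $\delta$ of $L_X$, by Proposition 2.2. Suppose that a coordinate with $L_X=0$ had $|u_X(t)|\ge\varepsilon$ at some $t>T(\varepsilon)$. By Theorem 2.2 it could not converge to 0, which is a contradiction. So $L$ is an attractor.

Any other equilibrium is a complete labelling $L$ that is properly extended by a complete labelling $L'$. For every $\delta\in(0,1)$, part 2 shows that the orbit of $(1-\delta)L+\delta L'$ has a limit extending $L'$. So $L$ is not an attractor.

*Part 5.* Let $\delta=\|u(0)-L\|<\frac12$. On $A_L$ we have $u(0)\ge1-\delta>\frac12$. Proposition 2.2 with $\theta=\frac12$ gives $u(t)\ge f^t(1-\delta)$ there, and this bound increases to 1.

On the self-supporting set $\{\ell\mid L_\ell\ge0\}$ we have $u(0)\ge-\delta>-\frac12$. The same proposition with $\theta=-\frac12$ gives $u(t)\ge f^t(-\delta)$ there, and this bound increases to 0. This second set contains both $X$ and $\bar X$ whenever $L_X=0$.

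Hence $\|u(t)-L\|\le\delta$ for all $t$, and $u(t)\to L$. Restarting the argument at each time shows that the distance is non-increasing.

*Part 6.* Complete labellings are attractors by part 5. Any other equilibrium $w$ has a coordinate equal to $\pm\frac12$. Move all such coordinates slightly away from 0. By Proposition 2.2, the resulting orbit converges to 1 on the self-supporting set $\{\ell\mid w_\ell\ge\frac12\}$. It therefore does not return to $w$. ∎

**Remark 2.1.** On the original scale $[0,1]$, part 5 corrects all errors smaller than $1/4$. No schema can improve this radius. On a mutual attack, the assignment $(\frac34,\frac14)$ is at distance $1/4$ from both $(1,0)$ and $(\frac12,\frac12)$.

Nor can one dispense with all the additional, unstable equilibria of $\mathsf M_{co}$. The basins of attractors of a continuous map are open and disjoint. If there are at least two of them, they cannot cover the connected cube.

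Theorem 2.2 also bounds the time that an orbit spends away from equilibria.

**Theorem 2.5.** *For $0<\varepsilon\le\frac12$, all but $O(n(n+\log(1/\varepsilon)))$ terms of any orbit are within $\varepsilon$ of an equilibrium.*

**Proof.** Decreasing $\varepsilon$ by a constant factor, we may assume that $(2/h_{\min}+\lambda+1)\varepsilon<\frac12$. Let $T=T(\varepsilon)$. For each of the at most $4n$ pairs $(\ell,\theta)$, let $t_{\ell,\theta}$ be the first $t\ge T$ with $u_\ell(t)\ge\theta+\varepsilon$, if there is one. Discard the times before $T$ and the times in the intervals $[t_{\ell,\theta}-1,\ t_{\ell,\theta}+T]$. This removes $O(nT)$ times.

Let $t$ be a remaining time. By Theorem 2.2, each pair $(\ell,\theta)$ satisfies either $u_\ell<\theta+\varepsilon$ at both $t$ and $t+1$, or $u_\ell\ge\theta^\uparrow-\varepsilon$ at both. Combining the pairs $(X,\theta)$ and $(\bar X,-\theta)$ as in Theorem 2.3, we find that $u(t)$ and $u(t+1)$ are within $\varepsilon$ of the same point $w\in F^S$.

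By (3), $|\sigma(\gamma_X(u(t)))-u_X(t)|\le2\varepsilon/h_{\min}$. Therefore

$$|\gamma_X(w)-w_X|\le(2/h_{\min}+\lambda+1)\varepsilon<\tfrac12 .$$

Both $\gamma_X(w)$ and $w_X$ belong to $F$, so they are equal. Thus $w$ is an equilibrium. ∎

An orbit of $\mathsf M_{pr}$ can end at a complete labelling that is not preferred (see Section 3.1). Slowly vanishing noise prevents this.

**Theorem 2.6.** *Run $\mathsf M_{pr}$ from any initial assignment. After the update at time $t$, add to each coordinate an independent random number uniform on $[-\nu_t,\nu_t]$, where $\nu_t=1/\log_2(t+2)$, and truncate the result to $[-1,1]$. With probability 1, the values converge to a preferred labelling.*

**Proof.** By Theorem 2.3, every realisation converges to a complete labelling. Fix a complete labelling $L$ that is properly extended by a complete labelling $L'$. It suffices to show that convergence to $L$ has probability 0. In this proof, constants may depend on the network.

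*Stage one: a way out.* Let $0<\varepsilon\le\frac18$. We claim that there is $m=O(\log(1/\varepsilon))$ with the following property. From any $u$ with $\|u-L\|\le\frac14$, some sequence of $m$ noise vectors, each of norm at most $2\varepsilon$, leads to a point at distance at least $\frac12$ from $L$.

Let $T=T(\varepsilon)$ and $v=\Phi^T(u)$. If $|v_X|\ge\varepsilon$ for some $X$ with $L_X=0$, use no noise at all. Theorem 2.2 gives $|u_X|\ge\frac12$ from time $2T$ on.

Otherwise add $2\varepsilon(L'-L)$ after the $T$-th update, and nothing at other times. By Proposition 2.2 we have $v\ge\frac34$ on $A_L$, so the new point is at least $\varepsilon$ on all of $A_{L'}$. The same proposition raises this bound to $\frac12$ within $O(\log(1/\varepsilon))$ further steps, and keeps it there. The claim follows.

*Stage two: the noise finds it.* For $j\ge2$, consider the $2^j$ times with $2^j\le t+2<2^{j+1}$. At these times $1/(j+1)<\nu_t\le1$. Take $\varepsilon=1/(4(j+1))$, so that $m=O(\log j)$, and form $\lfloor2^j/m\rfloor$ disjoint blocks of $m$ consecutive times. Put $\zeta=\varepsilon/(m\lambda^m)$.

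Suppose that a block starts within $\frac14$ of $L$. Since $2\varepsilon+\zeta<\nu_t$, the conditional probability that the noise stays within $\zeta$ of the sequence from stage one is at least

$$\zeta^{nm}=\exp(-O(\log^2j)).$$

The map $\Phi$ is $\lambda$-Lipschitz and truncation is 1-Lipschitz. On this event the accumulated deviation is therefore at most $\varepsilon$, and the block ends farther than $\frac14$ from $L$.

Number all blocks in time order. Let $E_i$ be the event that block $i$ starts within $\frac14$ of $L$ and ends farther away than $\frac14$. On the event $u(t)\to L$, all late blocks start within $\frac14$ of $L$. The conditional probabilities of the $E_i$ given the past then have infinite sum, because the blocks for $j$ contribute at least $2^j\exp(-O(\log^2 j))$.

Lévy's extension of the Borel–Cantelli lemma [20, §12.15] states that, almost surely, infinitely many of a sequence of adapted events occur when this sum diverges. That is incompatible with $u(t)\to L$. ∎

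## 3 Discussion and Worked Examples

Round the initial values to a labelling by taking the sign of each centred value. Caminada and Pigozzi [5] associate with any labelling its *down-admissible* labelling, the largest admissible labelling that it extends. They then pass to the *up-complete* labelling, the least complete labelling extending that one.

By Theorem 2.4(2), the limit of $\mathsf M_{pr}$ extends the first of these, and hence also the second. For initial values in $\{0,\frac12,1\}$, it therefore keeps every decision made by the Gabbay–Rodrigues schema, whose limit is this up-complete labelling [11]. It can also decide more.

**Example 3.1.** Appendix A of [11] considers a committee vote on arguments $N,P,Q$, with

$$Att(N)=\{P,Q\},\qquad Att(P)=\{N\},\qquad Att(Q)=\{N,P\},$$

and initial values $V_0=(1,0,\frac12)$. The authors hope for the extension $\{N\}$, but their schema sends all three values to $\frac12$.

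One step of (1) gives $V_1=(0.55,\,0,\,0.45)$. Each value now lies on the side of $\frac12$ prescribed by the preferred extension $\{N\}$. By Theorem 2.4(2), the limit is $(1,0,0)$.

One step of either schema takes $O(|S|+|R|)$ arithmetic operations. Theorem 2.5 shows that $\mathsf M_{pr}$ comes close to a complete labelling within $O(n^2)$ steps. It does not bound the time taken to approach the final limit, since an orbit may wait near an unstable labelling before moving on.

We also claim no polynomial bound in Theorem 2.6. None should be expected, because deciding whether there is a non-empty preferred extension is NP-complete [8].

### 3.1 Worked Examples with Cycles

We use $\lambda=2$ and the rates given after Definition 2.1. On a mutual attack, the limits are as follows, on the scale $[0,1]$.

| $V_0$ | Gabbay–Rodrigues | $\mathsf M_{co}$ | $\mathsf M_{pr}$ |
|---|---|---|---|
| $(1,\ 0)$ | $(1,0)$ | $(1,0)$ | $(1,0)$ |
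| $(0.99,\ 0.01)$ | $(\frac12,\frac12)$ | $(1,0)$ | $(1,0)$ |
| $(0.55,\ 0.45)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(1,0)$ |

From $V_0=(0.55,0.55)$, and from all nearby assignments, one step of (1) gives exactly $(\frac12,\frac12)$. Without noise, a labelling that is not preferred can thus be the limit from an open set of initial values.

Next take the cycle $X_1\to X_2\to X_3\to X_1$. In centred values, $\mathsf M_{pr}$ produces the following orbit.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $X_1$ | 1 | 0 | −0.1 | −0.19 | −0.227 | −0.0731 |
| $X_2$ | −1 | −1 | −0.1 | 0 | 0.038 | 0.0796 |
| $X_3$ | 1 | 1 | 1 | 0.28 | 0.028 | 0 |

The loss of the old values travels round the cycle faster than the new values can grow. The limit is 0, the only complete labelling.

Cycles also explain why the update has a corner at the undecided value. Suppose that an argument with one attacker were updated by a function $\phi(u_X,u_Y)$ with $\phi(0,0)=0$. Suppose that $\phi$ is continuously differentiable near $(0,0)$, with partial derivatives $\alpha$ and $\beta$ there.

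On a cycle of length $n$, the Jacobian at 0 has eigenvalues $\alpha+\beta\omega$, where $\omega^n=1$. Its spectral radius is $|\alpha|+|\beta|$ for $n=2$, and tends to the same number along odd $n$. So if the undecided labelling is linearly unstable on a mutual attack, it is unstable on all long odd cycles, where it is preferred. In particular, Theorem 2.4(3) fails for every $\lambda>1$ if the two rates are made equal.

## 4 Comparisons with other work

The closest work is that of Gabbay and Rodrigues [11]. From it we take the problem, the equations $Eq_{\max}$ of [10], and the idea of an update that depends on an argument's own value and treats $\frac12$ specially. Their schema first makes illegal values undecided, and completes the labelling only in the limit. This mirrors the contraction and expansion sequences of Caminada and Pigozzi [5]. A similar passage through an unknown value occurs in Eichelberger's ternary simulation of circuits [9].

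In our schemas the two processes run at the same time and are separated only by their speeds. This is what allows labellings other than the grounded one to attract.

For gradual semantics, Mossakowski and Neuhaus [16] proved general convergence and divergence theorems. Potyka [19] showed that their convergence results are instances of the contraction principle, and Alfano et al. [1] give recent conditions of the same kind. In that literature the initial weights remain in the equations as parameters, and a contraction gives one equilibrium. The averaged iteration of da Costa Pereira, Tettamanzi and Villata [6] is non-expansive.

Neither property can give Theorem 2.4. Suppose that a map of the cube is non-expansive in some norm and has two equilibria $w\ne w'$. An orbit starting on the open segment between them stays closer to $w'$ than $w$ is, by a fixed amount. So $w$ is not an attractor. Theorem 2.1 replaces the comparison of two orbits by a comparison of two times on one orbit.

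Hopfield's networks [14] combine global convergence with several attractors, using an energy function that relies on symmetric connections. Our schemas make no assumption on the attack relation.

Continuous models of Boolean networks, such as those of Just et al. [15], are designed to reproduce the Boolean dynamics, including its cycles. Minimal trap spaces are known to be the attractors of the most permissive semantics of Paulevé et al. [18], which is a non-deterministic discrete transition system. Appendix A obtains them as the stable points of a deterministic continuous map whose orbits all converge.

Taking a median together with fixed extra points is Moulin's device from voting theory [17]. Logarithmically decaying noise is familiar from simulated annealing [12]. We know of no earlier continuous local iteration that converges on all argumentation networks and has the preferred, or the complete, labellings as its attractors.

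## 5 Conclusions and Future Research

Global convergence and error correction are compatible on all finite argumentation networks. The Gabbay–Rodrigues schema draws the interior of the cube to the grounded labelling. The two median schemas give corresponding descriptions of the complete and the preferred semantics. In particular, the maximality of a preferred extension, which is a global condition, is equivalent to stability under a rule that looks only at immediate attackers.

Several questions remain. We do not know the largest gain that given rates can tolerate, since (Sep) has only been shown to be sufficient. Our proofs assume simultaneous updates. They also use the max–min form (2), so they do not cover the aggregation of attacks by product. For initial values far from every extension, we do not claim that the limit is a nearest one. Finally, it would be interesting to know whether a continuous local schema without noise can reach a preferred labelling from almost every initial assignment.

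## A Abstract Dialectical Frameworks and Boolean Networks

The conclusions of [11] propose numerical iteration for abstract dialectical frameworks (ADFs) and illustrate it on one example. Our theorems hold for all finite ADFs.

An ADF gives each $X\in S$ a Boolean acceptance condition $C_X$, which depends on the parents of $X$. A *completion* of a labelling replaces each undecided value by true or false. The operator $\Gamma$ of [3] is defined by

$$\Gamma_X(L)=\begin{cases}\ \ 1&\text{if }C_X\text{ is true in all completions of }L,\\ -1&\text{if }C_X\text{ is false in all completions of }L,\\ \ \ 0&\text{otherwise.}\end{cases}$$

Admissible, complete and preferred labellings are defined as in Section 1.2, with $\Gamma$ in place of $\gamma$.

Let the reasons of $X$ be the prime implicants of $C_X$, and let the reasons of $\bar X$ be the prime implicants of $\neg C_X$. Define each $\gamma_\ell$ by the max–min formula in (2). Then define the two schemas by Definition 2.1.

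**Theorem A.1.** *Theorems 2.1–2.6 hold for every finite ADF, with $Eq_{\max}$ read as $u=\gamma(u)$.*

**Proof.** Section 2 uses three facts about the network: the identities (2), the description of the semantics through $\gamma$, and the completeness of $\operatorname{lab}(w)$ when $w=\gamma(w)$. We verify them.

For $0\le c<1$, let $u^c$ be the labelling that takes the sign of $u_Y$ when $|u_Y|>c$, and is 0 otherwise.

We have $\gamma_X(u)>c$ exactly when some prime implicant of $C_X$ has all its literals true in $u^c$. This means that $C_X$ is true in all completions of $u^c$. Likewise, $\gamma_X(u)<-c$ exactly when every prime implicant has a literal that is false in $u^c$. This means that $C_X$ is false in all completions. Hence

$$\gamma(u)^c=\Gamma(u^c)\qquad(0\le c<1). \tag{8}$$

The same argument applies to $\neg C_X$. It shows that $\gamma_{\bar X}(u)>c$ exactly when $\gamma_X(u)<-c$, and that $\gamma_{\bar X}(u)<-c$ exactly when $\gamma_X(u)>c$. Since $c$ is arbitrary, $\gamma_{\bar X}=-\gamma_X$, which completes (2).

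Taking $c=0$ in (8) shows that $\gamma$ and $\Gamma$ agree on labellings. Taking $c$ close to 1 shows that $\operatorname{lab}(w)$ is complete whenever $w=\gamma(w)$. ∎

The bounds on the number of steps do not depend on the acceptance conditions. The cost of a step does, since there may be exponentially many prime implicants. It is linear in $n$ when the number of parents is bounded.

A Boolean network is given by the same data as an ADF. A *trap space* is a subcube that the network maps into itself, and the minimal trap spaces correspond exactly to the preferred labellings [13, Proposition 5], [2].

**Corollary A.1.** *For every finite Boolean network, $\mathsf M_{pr}$ is a continuous piecewise linear map in which each variable reads only itself and its inputs. All its orbits converge. Its attractors are exactly the centres of the minimal trap spaces.*
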